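# Convergence of Relaxed Ordered Subsets Algorithms: A Short Proof for Emission Tomography

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short, self-contained proof of the theorem of Ahn and Fessler on the global convergence of modified BSREM (block sequential regularized expectation maximization). The penalty is convex and continuously differentiable, the starting image is interior to the constraint box, and the stepsizes are nonsummable, square summable and below an explicit bound. We show that the iterates converge to a maximizer of the penalized likelihood over the box. The proof rests on one inequality for a distance matched to the scaling function, and it needs neither strict concavity nor Lipschitz gradients. For symmetric penalties the stepsize bound is exactly that of Ahn and Fessler; for other penalties their bound needs a correction. The same inequality gives convergence of relaxed OS-SPS (ordered subsets separable paraboloidal surrogates) when the maximizer is unique and the stepsizes are nonsummable and tend to zero.**

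## I. Introduction

Likelihood-based reconstruction in emission tomography is commonly accelerated by using one subset of the data per update. Applied to the EM algorithm [1], this idea gives OS-EM [2], which may cycle instead of converging. RAMLA [3] and its regularized extension BSREM [4] damp the cycle with diminishing stepsizes. Ahn and Fessler [5] changed the scaling function of BSREM so that the iterates stay in a box. Their main result [5, Theorem 1] is that this modified BSREM converges globally, with no assumptions on the behavior of the iterates.

The proof was deferred to [6], and Guo *et al.* [7] extended it to subiteration-dependent preconditioners; see also [8] for RAMLA. That proof monitors the objective. In the form given in [7, Lemmas 1–4], it has three stages: i) Lipschitz estimates show that the objective values converge; ii) some cluster point has zero scaled gradient; iii) an analysis of the iterates near the boundary shows that this point is optimal. The last stage is needed because the scaled gradient also vanishes at nonoptimal points, such as vertices of the box. (The shorter argument in [9, Corollary V.7], for a related method, omits this stage by treating a zero scaled gradient as sufficient for optimality.)

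We monitor a distance to the solution instead, chosen so that its gradient cancels the scaling. One application of the mean value theorem, together with concavity, then gives an inequality that replaces all three stages.

The ingredients have well-known sources. The inequality and the way it is used follow the Euclidean analysis of incremental subgradient methods by Nedić and Bertsekas [10]. The distance is a Bregman distance, a two-sided version of the Kullback–Leibler divergence used for EM [11] and, by Eggermont [12], for multiplicative algorithms without subsets. Bregman distances play the same role for mirror descent [13] and for Hessian Riemannian gradient flows [14], whose explicit discretization is studied in [15]. Our contribution is to show that this argument applies directly to the BSREM update, which we have not found in the literature. The proofs below use no result from these papers.

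## II. The Problem

### A. Penalized-Likelihood Objective

Let $y_i\ge0$ be the counts, $r_i\ge0$ the mean backgrounds, and $a_{ij}\ge0$ the entries of the $N\times p$ system matrix $\boldsymbol A$. Following [5], we maximize

$$\Phi(\boldsymbol\lambda)=\sum_{i=1}^N h_i(l_i(\boldsymbol\lambda))-\beta R(\boldsymbol\lambda),\qquad l_i(\boldsymbol\lambda)=\sum_{j=1}^p a_{ij}\lambda_j+r_i, \tag{1}$$

over the box $B=[0,U]^p$. Here $\beta\ge0$ and $h_i(l)=y_i\log l-l$, except that when $r_i=0$, the function $h_i$ is replaced on $l<\epsilon$ by its second-order Taylor polynomial at $\epsilon$. We allow any $U>0$ and $\epsilon>0$. Each $h_i$ is concave, and

$$-1\le \dot h_i(l)\le y_i/l\qquad(l>0). \tag{2}$$

On the quadratic piece, (2) holds because $\dot h_i(l)=y_i(2\epsilon-l)/\epsilon^2-1$ and $l(2\epsilon-l)\le\epsilon^2$.

The penalty $R$ is convex and continuously differentiable. We call it *symmetric* if $R(U\mathbf 1-\boldsymbol\lambda)=R(\boldsymbol\lambda)$, where $\mathbf 1$ is the vector of ones. The roughness penalty of [5],

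$$R(\boldsymbol\lambda)=\frac12\sum_{j=1}^p\sum_{k\in\mathcal N_j}\omega_{jk}\,\psi(\lambda_j-\lambda_k), \tag{3}$$

is symmetric under either of the usual conventions: $\psi$ is even, or the neighborhoods and weights are symmetric in $j$ and $k$.

### B. Ordered Subsets

Partition $\{1,\dots,N\}$ into $S_1,\dots,S_M$, choose $\beta_m\ge0$ with sum $\beta$, and put

$$f_m(\boldsymbol\lambda)=\sum_{i\in S_m}h_i(l_i(\boldsymbol\lambda))-\beta_mR(\boldsymbol\lambda). \tag{4}$$

Then $\Phi=\sum_m f_m$, and each $f_m$ is concave and continuously differentiable on $B$. Fix $G>0$ such that $|\nabla_jf_m|\le G$ on $B$ for all $j$ and $m$.

Iteration $n$ starts at $\boldsymbol\lambda^{n,0}=\boldsymbol\lambda^n$, takes one step for each of $f_1,\dots,f_M$, and ends at $\boldsymbol\lambda^{n+1}=\boldsymbol\lambda^{n,M}$. We write

$$e_n=\max_B\Phi-\Phi(\boldsymbol\lambda^n)$$

for the optimality gap, and a prime denotes the transpose.

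## III. Global Convergence of the Algorithms

### A. Modified BSREM

Let $d(t)=\min\{t,U-t\}$, the distance from $t\in[0,U]$ to the nearer endpoint. The modified BSREM update is

$$\lambda_j^{n,m}=\lambda_j^{n,m-1}+\alpha_n\,d(\lambda_j^{n,m-1})\,\nabla_jf_m(\boldsymbol\lambda^{n,m-1}),\qquad j=1,\dots,p. \tag{5}$$

The stepsize bound of [5, (16)] is

$$\bar\alpha=\min_{m,j}\left\{\frac{U/2}{\sum_{i\in S_m}y_i+\gamma},\ \frac1{\sum_{i\in S_m}a_{ij}+\gamma}\right\}, \tag{6}$$

where a zero denominator gives $+\infty$, and

$$\gamma=\max_{j,\,m,\,\boldsymbol\lambda\in B}\{\beta_m\nabla_jR(\boldsymbol\lambda),\ \beta_m\lambda_j\nabla_jR(\boldsymbol\lambda),\ 0\}. \tag{7}$$

For symmetric $R$ we use (7) as it stands. *For nonsymmetric $R$ we replace $\nabla_jR$ by $|\nabla_jR|$ in (7).* Without a correction the theorem is false for some such penalties (Section IV). The only purpose of the bound is to keep the iterates interior.

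*Lemma 1:* If $\boldsymbol\lambda^0\in\operatorname{Int}B$ and $0<\alpha_n<\bar\alpha$ for all $n$, then every subiterate of (5) lies in $\operatorname{Int}B$.

*Proof:* Let $\boldsymbol\lambda\in\operatorname{Int}B$, $x=\lambda_j$ and $g=\nabla_jf_m(\boldsymbol\lambda)$. We first check that $-\gamma/x\le\beta_m\nabla_jR(\boldsymbol\lambda)\le\gamma$. This is immediate from the definition of $\gamma$, except for the lower bound in the symmetric case. There, let $\boldsymbol\mu$ be $U\mathbf 1-\boldsymbol\lambda$ with its $j$th entry raised to $U$. Symmetry and convexity give

$$-\beta_m\nabla_jR(\boldsymbol\lambda)=\beta_m\nabla_jR(U\mathbf 1-\boldsymbol\lambda)\le\beta_m\nabla_jR(\boldsymbol\mu)\le\gamma/U\le\gamma/x.$$

Now (2) and $l_i(\boldsymbol\lambda)\ge a_{ij}x$ yield

$$-\sum_{i\in S_m}a_{ij}-\gamma\ \le\ g\ \le\ \frac1x\Big(\sum_{i\in S_m}y_i+\gamma\Big),$$

so $-1<\alpha_ng<U/(2x)$. The updated coordinate therefore lies strictly between $x-d(x)\ge0$ and $x+Ud(x)/(2x)$. The last number is $x+U/2\le U$ if $x\le U/2$, and is at most $x+d(x)=U$ otherwise. ∎

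*Theorem 1:* Let $\boldsymbol\lambda^0\in\operatorname{Int}B$, $0<\alpha_n<\bar\alpha$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Then the iterates $\boldsymbol\lambda^n$ of (5) converge to a maximizer of $\Phi$ over $B$. In particular, if $\Phi$ is strictly concave, they converge to its unique maximizer $\hat{\boldsymbol\lambda}$ over $B$.

To prove this, we measure the distance from $\boldsymbol\lambda\in\operatorname{Int}B$ to $\boldsymbol z\in B$ by

$$V_{\boldsymbol z}(\boldsymbol\lambda)=\sum_{j=1}^p\int_{z_j}^{\lambda_j}\frac{t-z_j}{d(t)}\,\mathrm dt. \tag{8}$$

The integrand is bounded near $t=z_j$: it is continuous there if $0<z_j<U$, and equals $\pm1$ if $z_j$ is an endpoint. Hence $V_{\boldsymbol z}$ is finite and tends to zero at $\boldsymbol z$. Also $d\le U/2$ gives $V_{\boldsymbol z}(\boldsymbol\lambda)\ge\|\boldsymbol\lambda-\boldsymbol z\|^2/U$. Thus $V_{\boldsymbol z}\ge0$, and

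$$V_{\boldsymbol z}(\boldsymbol\lambda)\to0\iff\boldsymbol\lambda\to\boldsymbol z. \tag{9}$$

*Lemma 2:* Let $C=3pUG^2M^2$. If $\boldsymbol\lambda^n\in\operatorname{Int}B$ and $0<\alpha_n\le1/(2G)$, then for every $\boldsymbol z\in B$,

$$V_{\boldsymbol z}(\boldsymbol\lambda^{n+1})\le V_{\boldsymbol z}(\boldsymbol\lambda^n)-\alpha_n\big(\Phi(\boldsymbol z)-\Phi(\boldsymbol\lambda^n)\big)+C\alpha_n^2. \tag{10}$$

*Proof:* Write $\alpha=\alpha_n$ and $\boldsymbol\lambda=\boldsymbol\lambda^{n,m-1}$. Subiteration $m$ moves $x=\lambda_j$ by $\alpha g\,d(x)$, where $g=\nabla_jf_m(\boldsymbol\lambda)$. This is at most half the distance to the boundary, so the subiterates stay interior. By the mean value theorem, the $j$th term of (8) changes by

$$\alpha g\,(t-z_j)\,\frac{d(x)}{d(t)}\qquad\text{for some $t$ with }|t-x|\le\alpha G\,d(x).$$

Since $|d(t)-d(x)|\le|t-x|$, we have $d(t)\ge d(x)/2$ and $|d(x)/d(t)-1|\le2\alpha G$. Since $|t-z_j|\le U$ and $|t-x|\le\alpha GU$, the change is at most $\alpha g(x-z_j)+3UG^2\alpha^2$. Summing over $j$,

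$$V_{\boldsymbol z}(\boldsymbol\lambda^{n,m})-V_{\boldsymbol z}(\boldsymbol\lambda)\le\alpha\nabla f_m(\boldsymbol\lambda)'(\boldsymbol\lambda-\boldsymbol z)+3pUG^2\alpha^2. \tag{11}$$

The function $f_m$ is concave, and each coordinate of $\boldsymbol\lambda$ is within $(m-1)\alpha GU$ of that of $\boldsymbol\lambda^n$. Therefore

$$\nabla f_m(\boldsymbol\lambda)'(\boldsymbol\lambda-\boldsymbol z)\le f_m(\boldsymbol\lambda)-f_m(\boldsymbol z)\le f_m(\boldsymbol\lambda^n)-f_m(\boldsymbol z)+(m-1)pUG^2\alpha.$$

Insert this in (11) and sum over $m$, using $\sum_{m=1}^M(m+2)\le3M^2$. ∎

*Proof of Theorem 1:* By Lemma 1 and $\alpha_n\to0$, inequality (10) holds for all large $n$. For any maximizer $\boldsymbol z$, it says that the nonnegative sequence

$$V_{\boldsymbol z}(\boldsymbol\lambda^n)+C\sum_{k\ge n}\alpha_k^2$$

decreases by at least $\alpha_ne_n\ge0$ at step $n$. Hence $V_{\boldsymbol z}(\boldsymbol\lambda^n)$ converges and $\sum_n\alpha_ne_n<\infty$.

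Since $\sum_n\alpha_n=\infty$, we get $\liminf e_n=0$. By compactness, a subsequence of $\{\boldsymbol\lambda^n\}$ tends to a maximizer $\hat{\boldsymbol\lambda}$. By (9), the convergent sequence $V_{\hat{\boldsymbol\lambda}}(\boldsymbol\lambda^n)$ has limit zero, and by (9) again, $\boldsymbol\lambda^n\to\hat{\boldsymbol\lambda}$. ∎

The Poisson model and the bound $\bar\alpha$ enter only through Lemma 1. The rest applies to any concave, continuously differentiable $f_m$ on $B$, provided the iterates remain interior.

### B. Relaxed OS-SPS

The second algorithm of [5] uses a fixed matrix $\boldsymbol D=\operatorname{diag}\{d_1,\dots,d_p\}$ with $d_j>0$, and the projection $\mathcal P_B$ onto $B$:

$$\boldsymbol\lambda^{n,m}=\mathcal P_B\big(\boldsymbol\lambda^{n,m-1}+\alpha_n\boldsymbol D\nabla f_m(\boldsymbol\lambda^{n,m-1})\big). \tag{12}$$

The first part of the next theorem is [5, Theorem 2] with the hypothesis $\alpha_n\to0$ supplied. That hypothesis appears in the surrounding text of [5] but not in the statement, which is false without it (Section IV). The second part shows that Theorem 1 does not need square summability when the maximizer is unique.

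*Theorem 2:* Let $\Phi$ have a unique maximizer $\hat{\boldsymbol\lambda}$ over $B$, and let $\alpha_n>0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then the iterates of (12) converge to $\hat{\boldsymbol\lambda}$ from any $\boldsymbol\lambda^0\ge\mathbf 0$. So do those of (5), if $\boldsymbol\lambda^0\in\operatorname{Int}B$ and $\alpha_n<\bar\alpha$ for all $n$.

*Proof:* For (12), replace $d(t)$ by $d_j$ in (8). This gives $V_{\boldsymbol z}(\boldsymbol\lambda)=\sum_j(\lambda_j-z_j)^2/(2d_j)$, which satisfies (9) and is not increased by $\mathcal P_B$. For $n\ge1$ all subiterates lie in $B$, and expanding the square gives (11) with last term $\frac12G^2\alpha^2\sum_jd_j$. Each step moves coordinate $j$ by at most $\alpha Gd_j$, so (10) follows as before, with another constant $C$.

For either algorithm, put $V_n=V_{\hat{\boldsymbol\lambda}}(\boldsymbol\lambda^n)$ and fix $\eta>0$. By (9), compactness and uniqueness, there is $\delta>0$ such that $V_n\ge\eta$ implies $e_n\ge2\delta$ for $n\ge1$. For all large $n$ we have $C\alpha_n\le\delta$ and $C\alpha_n^2\le\eta$, and (10) gives

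$$V_n\ge\eta\ \Rightarrow\ V_{n+1}\le V_n-\delta\alpha_n,\qquad\quad V_n<\eta\ \Rightarrow\ V_{n+1}<2\eta.$$

Since $\sum_n\alpha_n=\infty$, the first implication forces $V_n<\eta$ for some such $n$. From then on, the two implications keep $V_n<2\eta$. Thus $V_n\to0$, and (9) completes the proof. ∎

## IV. Further Results

*A rate.* Run (5) from $\boldsymbol\lambda^0\in\operatorname{Int}B$ with $0<\alpha_n\le1/(2G)$ for all $n$. Summing (10) for a maximizer $\hat{\boldsymbol\lambda}$ gives

$$\min_{n<K}e_n\le\frac{V_{\hat{\boldsymbol\lambda}}(\boldsymbol\lambda^0)+C\sum_{n<K}\alpha_n^2}{\sum_{n<K}\alpha_n}. \tag{13}$$

For $\alpha_n=1/(2G\sqrt{n+1})$, the right side is $O(K^{-1/2}\log K)$.

*Nonsymmetric penalties require a correction to (7).* Take $p=N=21$, $\boldsymbol A=\boldsymbol I$, $y_i=1$, $r_i=0$, $M=1$, $\beta=10$, and

$$R(\boldsymbol\lambda)=\frac12\sum_{k=2}^{21}\big(\min\{\lambda_1-\lambda_k,0\}\big)^2.$$

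With reference image $\boldsymbol\nu=\mathbf 1$, the formulas of [5] give $U=2$ and $\epsilon<1$. The objective is strictly concave with maximizer $\mathbf 1$. The uncorrected (7) gives $\gamma=40$ and $\bar\alpha=1/61$. At $\boldsymbol\lambda^0=(1,\frac32,\dots,\frac32)'$ we have $\nabla_1\Phi=100$, so a first step of size $1/100$ sends $\lambda_1$ to $U$. Since $d(U)=0$, this coordinate never moves again.

*The hypothesis $\alpha_n\to0$ cannot be dropped from Theorem 2.* Take $p=1$, $\boldsymbol A=(1,1)'$, $(y_1,y_2)=(1,3)$, $r_i=\beta=0$, $S_m=\{m\}$, $U=4$, $\epsilon<1$ and $d_1=\alpha_n=1$. The maximizer is $2$. A full iteration of (12) is a continuous map that sends $2$ to $5/2$, so no sequence of iterates converges to $2$.

*The problem on the orthant.* Like the theorems of [5], ours concern the maximizer of (1) over $B$. Suppose the objective without the quadratic modification has a unique maximizer $\boldsymbol\lambda^\circ$ over $\boldsymbol\lambda\ge\mathbf 0$. Suppose also that $\boldsymbol\lambda^\circ\in B$, and that $\epsilon<l_i(\boldsymbol\lambda^\circ)$ whenever $r_i=0<y_i$. Then the two objectives agree near $\boldsymbol\lambda^\circ$. By concavity, $\boldsymbol\lambda^\circ$ is the unique maximizer of (1) over $B$, and hence the limit in both theorems.

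Formula (5) of [5] for $U$ does not always ensure $\boldsymbol\lambda^\circ\in B$. For $\boldsymbol A=(1,\frac12)'$, $(y_1,y_2)=(10,8)$, $r_i=\beta=0$ and $\nu=12$, it gives $U=11$, whereas $\lambda^\circ=12$. Our theorems hold for every $U$, so any valid upper bound can be used.

## V. Discussion

The difficulty in the earlier analysis is that the first-order gain in the objective, $\alpha\sum_jd(\lambda_j)(\nabla_j\Phi)^2$, can vanish at nonoptimal boundary points. The first-order decrease in $V_{\hat{\boldsymbol\lambda}}$ is $\alpha\nabla\Phi(\boldsymbol\lambda)'(\hat{\boldsymbol\lambda}-\boldsymbol\lambda)$. It contains no scaling factor and is at least $\alpha$ times the optimality gap throughout the interior. For this reason the proof never examines stationary points or Karush–Kuhn–Tucker conditions, and it does not need the objective values to converge first.

The bound (6) remains conservative, and we have not optimized the constant in (13). The argument relies on concavity, so it does not address transmission tomography with nonzero background, where the likelihood can be nonconcave.

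## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Tr. Med. Im.*, vol. 1, no. 2, pp. 113–122, 1982.

[2] H. M. Hudson and R. S. Larkin, "Accelerated image reconstruction using ordered subsets of projection data," *IEEE Tr. Med. Im.*, vol. 13, no. 4, pp. 601–609, 1994.

[3] J. A. Browne and A. R. De Pierro, "A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography," *IEEE Tr. Med. Im.*, vol. 15, no. 5, pp. 687–699, 1996.

[4] A. R. De Pierro and M. E. B. Yamagishi, "Fast EM-like methods for maximum 'a posteriori' estimates in emission tomography," *IEEE Tr. Med. Im.*, vol. 20, no. 4, pp. 280–288, 2001.

[5] S. Ahn and J. A. Fessler, "Globally convergent ordered subsets algorithms: Application to tomography," in *Proc. IEEE Nuc. Sci. Symp. Med. Im. Conf.*, 2001.

[6] S. Ahn and J. A. Fessler, "Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms," *IEEE Tr. Med. Im.*, vol. 22, no. 5, pp. 613–626, 2003.

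[7] J. Guo, C. R. Schmidtlein, A. Krol, S. Li, Y. Lin, S. Ahn, C. Stearns, and Y. Xu, "A fast convergent ordered-subsets algorithm with subiteration-dependent preconditioners for PET image reconstruction," arXiv:2111.07886.

[8] E. S. Helou Neto and A. R. De Pierro, "Convergence results for scaled gradient algorithms in positron emission tomography," *Inverse Problems*, vol. 21, no. 6, pp. 1905–1914, 2005.

[9] E. S. Helou, Y. Censor, T.-B. Chen, I-L. Chern, A. R. De Pierro, M. Jiang, and H. H.-S. Lu, "String-averaging expectation-maximization for maximum likelihood estimation in emission tomography," arXiv:1402.2455.

[10] A. Nedić and D. P. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, vol. 12, no. 1, pp. 109–138, 2001.

[11] Y. Vardi, L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Stat. Assoc.*, vol. 80, no. 389, pp. 8–20, 1985.

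[12] P. P. B. Eggermont, "Multiplicative iterative algorithms for convex programming," *Linear Algebra Appl.*, vol. 130, pp. 25–42, 1990.

[13] A. Beck and M. Teboulle, "Mirror descent and nonlinear projected subgradient methods for convex optimization," *Oper. Res. Lett.*, vol. 31, pp. 167–175, 2003.

[14] F. Alvarez, J. Bolte, and O. Brahic, "Hessian Riemannian gradient flows in convex programming," *SIAM J. Control Optim.*, vol. 43, no. 2, pp. 477–501, 2004.

[15] I. M. Bomze, P. Mertikopoulos, W. Schachinger, and M. Staudigl, "Hessian barrier algorithms for linearly constrained optimization problems," arXiv:1809.09449.
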